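# A multilevel correction method for elliptic optimal controls with vanishing regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multilevel correction method of Gong, Xie and Yan solves a box-constrained control problem by optimizing over a fixed coarse space, enlarged by the current state and adjoint state. Its analysis requires the coarse mesh size $H$ to shrink with the regularization parameter $\alpha$. We show that this requirement depends on the size of the inactive set. Consider the Poisson equation on a convex polygon or polyhedron in $\mathbb R^d$. Suppose that the unregularized problem satisfies a weighted measure condition with weight exponent $0\le\gamma<1/2$, and that its state and adjoint state are linearly independent. Then one coarse mesh serves for all $\alpha\ge0$, including the bang-bang case $\alpha=0$: up to the discretization error, each correction reduces the error by a factor $O(H^{2-d/2-\gamma})$. For $\alpha>0$, under nondegeneracy assumptions and in the limit of fine meshes, we also bound the local convergence factor from above and below in terms of the inactive volume in a single coarse element. The lower bound discounts a few small balls and a boundary strip. In planar examples whose adjoint state vanishes to order $m\ge2$ on a circle, the two bounds give the sharp threshold $H\asymp\alpha^{\min\{1/4,\,(m-1)/(3m)\}}$.

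**Keywords:** Optimal control problems, control constraints, bang-bang control, finite element method, multilevel correction method

## 1. Introduction

In many control problems governed by partial differential equations, the control is limited by pointwise bounds and its cost $\alpha$ is small or zero. The finite element approximation of such problems has been studied under the *measure condition* $|\{|p_0|\le t\}|\le Ct$, where $p_0$ is the adjoint state for $\alpha=0$. We refer to [4, 5, 6, 18] for regularization and discretization error estimates.

Less is known about multilevel solvers in this regime. Without control constraints there are multigrid methods that are robust in $\alpha$, see [17]. Methods that use a coarse version of the reduced problem go back to Hackbusch [10], and their analysis ties the coarse mesh to $\alpha$ (see, e.g., [11]). With control constraints, the two-grid estimate of Drăgănescu and Saraswat [7] carries a factor $\alpha^{-1}$. Conditional gradient methods can exploit the measure condition to converge linearly [13], but they make no use of a coarse problem.

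Gong, Xie and Yan [8] carried the multilevel correction idea of Lin and Xie [14] over to optimal control; an adaptive version is given in [9]. On each level they solve one state equation and one adjoint equation, add the two solutions to a coarse space $V_H$, and solve the control problem in the enlarged space. They obtain optimal errors if $CH\beta^2<1$, where $\beta$ is the refinement ratio. Their constant $C$ blows up as $\alpha\to0$, and $\alpha=0$ is excluded. Sharper rates in $H$ are known for the eigenvalue version of the method [3], which has no such parameter.

In this paper we ask whether the control constraints can do the work of the regularization in this algorithm, and how thin the inactive set must be for that to happen. The algorithm itself is left unchanged. We prove two results.

1. Suppose that a weighted measure condition holds and that the state and adjoint state for $\alpha=0$ are linearly independent. Then the method works with one correction per level and with $H$ independent of $\alpha\ge0$ (Theorems 3.6 and 3.8). The weighted condition is weaker than the usual one. It allows, for example, switching curves that cross.

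2. Let $\alpha>0$, let the state and adjoint state be linearly independent, and let the fine mesh size tend to zero. Then local convergence is governed by
$$
H^{4-d}\alpha^{-1}\max_{K}\,|K\cap\text{inactive set}|,
$$
where $K$ runs over the coarse elements (Theorem 4.2). The correction step converges locally if this number, with weakly active points included, is small and the coarse mesh resolves the two right-hand sides. It amplifies errors if the number is still large after a boundary strip and any $d+3$ small balls are removed.

Thus a measure condition, imposed away from the boundary and from finitely many points, is needed for convergence that is uniform in $\alpha$. We know of no earlier result of either kind for this method.

The paper is organized as follows. Section 2 collects finite element estimates, including a pointwise estimate in the enlarged space. Section 3 contains the uniform convergence results, and Section 4 the two-sided bound. Section 5 works out examples, and Section 6 gives concluding remarks.

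## 2. Finite element method for the optimal control problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or polyhedron. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $C^\gamma$ for the Hölder space on $\overline\Omega$, with $C^0=C(\overline\Omega)$. Given $f,y_d\in L^2(\Omega)$ and $\alpha\ge0$, we consider
$$
\min_{u\in U_{ad}}\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2
\quad\text{subject to}\quad -\Delta y=f+u,\quad y\in H_0^1(\Omega).
\tag{2.1}
$$
Here $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$, with $u_a<u_b$ in $L^\infty(\Omega)$. The number $B=\|u_a\|_{L^\infty}+\|u_b\|_{L^\infty}$ bounds all admissible controls and their differences pointwise.

Let $S=(-\Delta)^{-1}:L^2(\Omega)\to H^2(\Omega)\cap H_0^1(\Omega)$. For a closed subspace $V\subset H_0^1(\Omega)$, let $P_V$ be the Ritz projection and put $S_V=P_VS$. This operator is self-adjoint on $L^2(\Omega)$. Following Hinze [12], the *control problem in $V$* is
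$$
\min_{v\in U_{ad}}J_V(v)=\tfrac12\|S_V(f+v)-y_d\|^2+\tfrac\alpha2\|v\|^2 .
$$
Solutions exist, and they are characterized by
$$
y_V=S_V(f+u_V),\quad p_V=S_V(y_V-y_d),\quad (\alpha u_V+p_V,v-u_V)\ge0\quad\forall v\in U_{ad}.
\tag{2.2}
$$
The functions $y_V$ and $p_V$ are unique. If $\alpha>0$, then $u_V$ is the pointwise projection of $-p_V/\alpha$ onto $[u_a,u_b]$. If $\alpha=0$, then $u_V$ denotes any minimizer.

Let $(u,y,p)$ solve (2.1), and put $\mu=\alpha u+p$. Almost everywhere, $\mu\ge0$ where $u<u_b$ and $\mu\le0$ where $u>u_a$. For $e\in U_{ad}-u$ we define
$$
\Psi(e)=\alpha\|e\|^2+(\mu,e)=\int_\Omega\big(\alpha e^2+|\mu||e|\big),\qquad
N(e)=\big(\Psi(e)+\|Se\|^2\big)^{1/2}.
$$
The cost of $u+e$ exceeds the optimal cost by an amount between $N(e)^2/2$ and $N(e)^2$. Thus $N$ is a natural measure of the error, also for $\alpha=0$.

As in [8], $\mathcal T_H$ is a simplicial mesh of size $H\le1$, and $\mathcal T_{h_k}$ is obtained from it by $k$ regular refinements with integer ratio $\beta\ge2$. We put $h_k=\beta^{-k}H$. All meshes are uniformly shape regular and quasi-uniform. For $h=h_k$, let $V_h\subset H_0^1(\Omega)$ be the linear finite element space, with operators $P_h$ and $S_h$. Céa's lemma and the Aubin–Nitsche argument [2] give
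$$
\|(S-S_V)g\|+h\|\nabla(S-S_V)g\|\le Ch^2\|g\|\qquad\text{whenever }V\supset V_h .
\tag{2.3}
$$
The constants $c,C$ never depend on $\alpha$ or on the mesh sizes.

The first lemma is the usual comparison argument for the variational discretization, with the term $(\mu,e)$ retained.

**Lemma 2.1.** *The error $e=u_V-u$ satisfies*
$$
\Psi(e)+\|S_Ve\|^2\le 2(y-P_Vy,S_Ve)+2(p-P_Vp,e).
\tag{2.4}
$$
*In particular, $\Psi(e)\le Ch^2$ if $V\supset V_h$.*

*Proof.* We have $J_V'(u)=\mu-(p-P_Vp)-S_V(y-P_Vy)$ and
$$
0\ge J_V(u_V)-J_V(u)=(J_V'(u),e)+\tfrac\alpha2\|e\|^2+\tfrac12\|S_Ve\|^2 .
$$
Since $(\mu,e)\ge0$, this gives (2.4). The last claim follows from (2.3), because $e$, $f+u$ and $y-y_d$ are bounded in $L^2(\Omega)$ independently of $\alpha$. ∎

To make use of a small inactive set we need pointwise estimates. Define
$$
[z]=\Big(\sum_{K\in\mathcal T_H}\|z\|_{L^\infty(K)}^2\Big)^{1/2}+H^{1/2}|z|_{C^{1/2}} .
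$$
Treating pairs of points at distance above and below $H$ separately, we get
$$
\|z\|_{C^\gamma}\le CH^{-\gamma}[z],\qquad 0\le\gamma\le\tfrac12 .
\tag{2.5}
$$

**Lemma 2.2.** *For $h=h_k$, $k\ge0$, we have $[(S-S_h)g]\le CH^{2-d/2}\|g\|$.*

*Proof.* Put $z=(S-S_h)g$. On each $\tau\in\mathcal T_h$, the scaled embedding $H^1\subset L^{2d}$ gives
$$
\|\nabla z\|_{L^{2d}(\tau)}\le Ch^{(1-d)/2}\big(\|\nabla z\|_{L^2(\tau)}+h|Sg|_{H^2(\tau)}\big).
$$
Hence $\sum_\tau\|\nabla z\|_{L^{2d}(\tau)}^2\le Ch^{3-d}\|g\|^2$. This sum dominates both $\|\nabla z\|_{L^{2d}(\Omega)}^2$ and $\sum_K\|\nabla z\|_{L^{2d}(K)}^2$. Morrey's inequality [1] gives
$$
|z|_{C^{1/2}}\le C\|\nabla z\|_{L^{2d}(\Omega)},\qquad
\|z\|_{L^\infty(K)}\le C\big(H^{-d/2}\|z\|_{L^2(K)}+H^{1/2}\|\nabla z\|_{L^{2d}(K)}\big).
$$
Therefore $[z]^2\le C(H^{-d}h^4+Hh^{3-d})\|g\|^2\le CH^{4-d}\|g\|^2$. ∎

Unlike (2.3), a pointwise estimate does not pass automatically to a larger space. We obtain it for the enlarged spaces by the interior node argument of Morin, Nochetto and Siebert [15]. Let $\Pi_H$ be the $L^2$ projection onto piecewise constants on $\mathcal T_H$.

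**Lemma 2.3.** *There is $c_*>0$, depending only on $\beta$ and the mesh regularity, with the following property. Let $h=h_k$ with $k\ge2$, and let $G\subset L^2(\Omega)$ be a finite-dimensional space with*
$$
\|g-\Pi_Hg\|\le c_*\|g\|\qquad\forall g\in G .
\tag{2.6}
$$
*Then $W=V_H+S_hG$ satisfies $[(S_h-S_W)w]\le CH^{2-d/2}\|w\|$ for all $w\in L^2(\Omega)$.*

*Proof.* Since $\beta^2\ge d+1$, every $K\in\mathcal T_H$ has a node of $\mathcal T_{h_2}$ in its interior. Its hat function $\phi_K\in V_h$ is supported in $K$ and satisfies
$$
0\le\phi_K\le1,\qquad \int_K\phi_K\ge c_1|K|,\qquad|\nabla\phi_K|\le C/H .
$$
It is orthogonal to $V_H$ in the energy product, because $\int_K\nabla\phi_K=0$. For $g\in G$, put $z=\sum_K(\Pi_Hg)|_K\,\phi_K$. Then
$$
\big(c_1\|\Pi_Hg\|-\|g-\Pi_Hg\|\big)\|\Pi_Hg\|\le(g,z)=(\nabla(S_h-S_H)g,\nabla z),
$$
and $\|\nabla z\|\le CH^{-1}\|\Pi_Hg\|$. With $c_*=c_1/4$ it follows that
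$$
H\|g\|\le C\|\nabla(S_h-S_H)g\|\qquad\forall g\in G.
\tag{2.7}
$$

The space $W$ is the energy-orthogonal sum of $V_H$ and $(S_h-S_H)G$. Hence, for some $g\in G$,
$$
(S_h-S_H)g=S_Ww-S_Hw=P_W(S-S_H)w .
$$
By (2.3) and (2.7), $\|g\|\le C\|w\|$. Finally $(S_h-S_W)w=(S_h-S_H)(w-g)$, and we apply Lemma 2.2 on the levels $h$ and $H$. ∎

## 3. Multilevel correction with a coarse mesh independent of $\alpha$

We first recall the correction step of [8]. The linear problems are solved exactly here; Remark 3.9 treats inexact solves.

**Algorithm 3.1.** *One correction step.* Let $v\in U_{ad}$ and $h=h_k$, $k\ge2$.

1. Compute $\hat y=S_h(f+v)$.
2. Compute $\hat p=S_h(\hat y-y_d)$.
3. Solve the control problem in $W=V_H+\operatorname{span}\{\hat y,\hat p\}$.

We denote the output by $(u^+,y^+,p^+)=\operatorname{Correction}(V_H,v,V_h)$.

Let $(u_0,y_0,p_0)$ solve (2.1) with $\alpha=0$. In this section the data $f,y_d,u_a,u_b$ are fixed, constants may depend on them, and we make the following assumption.

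**Assumption 3.2.** (i) There are a finite, possibly empty set $Z\subset\Omega$ and an exponent $0\le\gamma<1/2$ such that, with $\delta(x)=\operatorname{dist}(x,\partial\Omega\cup Z)$,
$$
\int_{\{|p_0|\le t\}}\delta^\gamma\,dx\le Ct\qquad\forall t>0 .
\tag{3.1}
$$
(ii) The functions $y_0$ and $p_0$ are linearly independent.

**Remark 3.3.** For $\gamma=0$, (3.1) is the usual measure condition. For every $\gamma$ it implies that $\{p_0=0\}$ is a null set, so $u_0$ is unique and bang-bang.

Part (ii) follows from (i) if $f$, $y_d$ and $u_a<u_b$ are continuous and $p_0$ changes sign. Indeed, $-\Delta p_0=y_0-y_d$ is then continuous and nonzero, whereas $-\Delta y_0=f+u_0$ has no continuous representative.

Write $Z=\{x_j\}$. Choose $r_0>0$ so that each $x_j$ has distance at least $3r_0$ from the rest of $\partial\Omega\cup Z$. Fix smooth functions $0\le\zeta_j\le1$ with $\zeta_j(x_j)=1$, supported in $\{|x-x_j|<r_0\}$. For every $e\in L^2(\Omega)$,
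$$
|(e,\zeta_j)|=|(Se,\Delta\zeta_j)|\le C\|Se\| .
\tag{3.2}
$$

The next two lemmas extend arguments that are known for $\gamma=0$, see [4, 6, 18]. The additional idea is that, by (3.2), the tracking term controls the total mass of an error near each point of $Z$.

**Lemma 3.4.** *For all $\alpha\ge0$ we have $\|\mu-p_0\|_{L^\infty}\le C\alpha$.*

*Proof.* Let $\alpha>0$, and put $e=u-u_0$, $\pi=p-p_0=S^2e$ and $Y=\|Se\|$. Then $Y^2=(e,\pi)$. The embedding $H^2\subset C^{1/2}$ gives $\|\pi\|_{C^{1/2}}\le CY$, so it suffices to prove $Y\le C\alpha$.

Where $e>0$ we have $p_0\ge0$ and $\mu\le0$. Where $e<0$ both signs are reversed. Hence
$$
|p_0|+\pi\operatorname{sign}e\le B\alpha\qquad\text{a.e. on }\{e\ne0\}.
\tag{3.3}
$$
Put $\pi_1=\pi-\sum\pi(x_j)\zeta_j$, where the sum runs only over those $j$ with $|\pi(x_j)|\le2B\alpha$. Then, using (3.2),
$$
|\pi-\pi_1|\le2B\alpha,\qquad \|\pi_1\|_{C^\gamma}\le CY,\qquad (e,\pi-\pi_1)\le C\alpha Y .
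$$

Consider a point $x$ where $e\pi_1>0$ and (3.3) holds. Then $|p_0(x)|\le3B\alpha$. We claim that $|\pi_1(x)|\le CY\delta(x)^\gamma$. Let $x'$ be a nearest point of $\partial\Omega\cup Z$. The claim is clear if $\pi_1(x')=0$. Otherwise $x'=x_j$ with $|\pi(x_j)|>2B\alpha$. In that case $x$ lies in the support of no other $\zeta_i$, so $\pi_1(x)=\pi(x)$, and (3.3) gives
$$
|\pi(x)|\le B\alpha\le|\pi(x)-\pi(x_j)|\le CY\delta(x)^\gamma .
$$
This proves the claim. By (3.1),
$$
(e,\pi_1)\le CY\int_{\{|p_0|\le3B\alpha\}}\delta^\gamma\le C\alpha Y .
$$
Thus $Y^2\le C\alpha Y$. ∎

**Lemma 3.5.** *For all $\alpha\ge0$, all $e\in U_{ad}-u$ and all $z\in C^\gamma$ vanishing on $\partial\Omega$,*
$$
\|\delta^\gamma e\|_{L^1}\le C\,\Psi(e)^{1/2},\qquad |(e,z)|\le C\|z\|_{C^\gamma}N(e).
\tag{3.4}
$$

*Proof.* Take $t>\Psi(e)^{1/2}$ and put $A=\{|\mu|\le t\}$. Lemma 3.4 and (3.1) give $\int_A\delta^\gamma\le C(\alpha+t)$. Outside $A$ we have
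$$
\int_{\Omega\setminus A}\delta^\gamma|e|\le C\Psi(e)/t\le Ct .
$$
If $t\ge\alpha$, then $|e|\le B$ gives $\int_A\delta^\gamma|e|\le Ct$. If $t<\alpha$, the Cauchy–Schwarz inequality gives $\int_A\delta^\gamma|e|\le C\sqrt\alpha\,\|e\|\le Ct$. Letting $t\downarrow\Psi(e)^{1/2}$ proves the first estimate.

The function $z-\sum_jz(x_j)\zeta_j$ vanishes on $\partial\Omega\cup Z$, so it is bounded by $C\|z\|_{C^\gamma}\delta^\gamma$. The second estimate now follows from the first and (3.2). ∎

We can now estimate the error of one correction step. The discretization error is measured by
$$
\tau_h=h^2+\|p-P_hp\|_{C^\gamma}.
$$
For $\gamma=0$ and $\alpha=0$, this is the bound of Deckelnick and Hinze [6] for the solution of the control problem in the whole space $V_h$.

**Theorem 3.6.** *Let Assumption 3.2 hold. There are $H_0,C_1,C>0$ such that the following is true for all $H\le H_0$ and all $\alpha\ge0$. If $v$ solves the control problem in some space $V\supset V_H$, then the output of Algorithm 3.1 satisfies*
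$$
N(u^+-u)+\|y^+-y\|+\|p^+-p\|\le q\,N(v-u)+C\tau_h,\qquad q=C_1H^{2-d/2-\gamma}.
\tag{3.5}
$$

The hypothesis on $v$ holds for the output of any correction step. So (3.5) applies from the second step on, for every admissible starting control.

*Proof.* Put $E=S_h-S_W$. We first show that, for small $H$,
$$
\|(S-S_h)e\|+\|Ee\|\le\theta N(e)\quad\forall e\in U_{ad}-u,\qquad \theta=CH^{2-d/2-\gamma}.
\tag{3.6}
$$

Lemmas 2.1 and 3.5 give $\|\delta^\gamma(v-u)\|_{L^1}\le CH$. Since $(\mu,u-u_0)\le0$, Lemma 3.4 gives
$$
(p_0,u-u_0)\le(p_0-\mu,u-u_0)\le C\alpha .
$$
Lemma 3.5, applied to the unregularized problem, then yields $\|\delta^\gamma(u-u_0)\|_{L^1}\le C\sqrt\alpha$. Hence, for every $s>0$,
$$
\|v-u_0\|^2\le B^2|\{\delta<s\}|+Cs^{-\gamma}(H+\sqrt\alpha).
$$
As $H,\alpha\to0$ we therefore have, in $L^2(\Omega)$ and uniformly in $v$ and $h$,
$$
f+v\to-\Delta y_0,\qquad \hat y-y_d\to-\Delta p_0 .
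$$
The two limits are linearly independent, and $\Pi_H$ tends strongly to the identity. So there are $\alpha_0,H_0>0$ such that $G=\operatorname{span}\{f+v,\hat y-y_d\}$ satisfies (2.6) whenever $\alpha\le\alpha_0$ and $H\le H_0$.

Note that $W=V_H+S_hG$. For $\alpha\le\alpha_0$, Lemma 2.3, (2.5) and (3.4) give
$$
|(Ee,w)|=|(e,Ew)|\le CH^{2-d/2-\gamma}N(e)\|w\|\qquad\forall w\in L^2(\Omega).
$$
Lemma 2.2 gives the same bound for $S-S_h$. For $\alpha>\alpha_0$, (2.3) bounds the left side of (3.6) by $CH^2\|e\|\le CH^2\alpha_0^{-1/2}N(e)$. This proves (3.6) for all $\alpha\ge0$. We decrease $H_0$ so that $\theta\le1/2$.

Now put $e=v-u$, $e^+=u^+-u$ and $X=(\Psi(e^+)+\|S_We^+\|^2)^{1/2}$. By (3.6), $N(e^+)\le X+\theta N(e^+)$, so $N(e^+)\le2X$. Since $\hat y,\hat p\in W\subset V_h$, the operator $E$ annihilates $f+v$ and $\hat y-y_d$. Therefore
$$
y-P_Wy=(y-P_hy)-Ee,\qquad p-P_Wp=(p-P_hp)+E(y-\hat y).
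\tag{3.7}
$$
Moreover $y-\hat y=(y-P_hy)-S_he$, so $\|y-\hat y\|\le Ch^2+2N(e)$. We insert (3.7) into (2.4) and use (3.4) and (3.6):
$$
\begin{aligned}
X^2&\le2\big(Ch^2+\theta N(e)\big)X+C\|p-P_hp\|_{C^\gamma}N(e^+)+2\|y-\hat y\|\,\|Ee^+\|\\
&\le C\big(\tau_h+\theta N(e)\big)X .
\end{aligned}
$$
Thus $N(e^+)\le2X\le C(\tau_h+\theta N(e))$. Finally,
$$
y^+-y=S_We^+-(y-P_Wy),\qquad p^+-p=S_W(y^+-y)-(p-P_Wp).
$$
By (3.7) and $\|E\|\le CH^2\le C\theta$, both functions obey the same bound in $L^2(\Omega)$. ∎

The multilevel method of [8] performs one correction on each level.

**Algorithm 3.7.** *Multilevel correction.*

1. Solve the control problem in $V_{h_1}$ to obtain $(u_{h_1},y_{h_1},p_{h_1})$.
2. For $k=1,\dots,n-1$, put $(u_{h_{k+1}},y_{h_{k+1}},p_{h_{k+1}})=\operatorname{Correction}(V_H,u_{h_k},V_{h_{k+1}})$.

**Theorem 3.8.** *Let Assumption 3.2 hold, and let $H\le H_0$ and $q$ be as in Theorem 3.6. For all $\alpha\ge0$ and $n\ge1$,*
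$$
\|\delta^\gamma(u-u_{h_n})\|_{L^1}+\sqrt\alpha\,\|u-u_{h_n}\|+\|y-y_{h_n}\|+\|p-p_{h_n}\|\le C\sum_{k=1}^nq^{\,n-k}\tau_{h_k}.
\tag{3.8}
$$
*Suppose in addition that $q\beta^2\le1/2$, a condition that does not involve $\alpha$. If $\tau_{h_k}\le C_2h_k^r$ for all $k$ and some $0<r\le2$, then the right side is at most $2CC_2h_n^r$.*

*Proof.* Let $\eta_k=N(u_{h_k}-u)+\|y_{h_k}-y\|+\|p_{h_k}-p\|$. The previous proof, with $W=V_{h_1}$ and $E=0$, gives $\eta_1\le C\tau_{h_1}$. Theorem 3.6 gives $\eta_{k+1}\le q\eta_k+C\tau_{h_{k+1}}$. Induction and Lemma 3.5 yield (3.8). The last claim follows from
$$
\sum_{k=1}^nq^{\,n-k}h_k^r=h_n^r\sum_{k=1}^n(q\beta^r)^{n-k}\le2h_n^r .\qquad ∎
$$

**Remark 3.9.** Each corrected level requires two Poisson solves and one control problem whose state space has dimension at most $\dim V_H+2$. This dimension is now independent of $\alpha$ as well as of $n$.

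None of these problems has to be solved exactly. Suppose that
$$
\hat y=S_h(f+v+r_1),\qquad \hat p=S_h(\hat y-y_d+r_2),\qquad \|r_1\|+\|r_2\|\le Ch^2,
$$
and that $u^+\in U_{ad}$ minimizes $J_W$ up to an error $Ch^4$. Then the generators of $G$ change by $O(h^2)$, the identities (3.7) gain the terms $-Er_1$ and $-Er_2$, and (2.4) gains $Ch^4$. These terms are absorbed in $\tau_h$, so (3.5) and (3.8) remain valid.

## 4. The convergence factor and the inactive set

We now drop Assumption 3.2 and ask how fine the coarse mesh must be for a given problem. Throughout this section $\alpha>0$, and $y$ and $p$ are linearly independent.

Let $(\bar u,\bar y,\bar p)$ solve the control problem in $V_h$. Put $\bar\mu=\alpha\bar u+\bar p$ and $\bar W=V_H+\operatorname{span}\{\bar y,\bar p\}$. By Lemma 2.1, $(\bar u,\bar y,\bar p)\to(u,y,p)$ in $L^2(\Omega)^3$ as $h\to0$. Since $V_H\cap H^2(\Omega)=\{0\}$, the functions $y,p$ are independent modulo $V_H$. We take $h$ so small that the same holds for $\bar y,\bar p$.

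Let $T:v\mapsto u^+$ be the map defined by Algorithm 3.1. By (2.2), $T\bar u=\bar u$. The *local convergence factor* is
$$
\rho_h=\limsup_{n\to\infty}\Big(\limsup_{U_{ad}\ni v\to\bar u}\frac{\|T^nv-\bar u\|}{\|v-\bar u\|}\Big)^{1/n}.
$$
If $\rho_h<1$, repeated correction converges linearly to $\bar u$ from all nearby controls. If $\rho_h>1$, some small errors grow exponentially over arbitrarily many steps, and $T$ is not a contraction at $\bar u$ in any equivalent norm.

We do not assume strict complementarity, so $T$ need not be differentiable. We use instead the critical cone
$$
\mathcal C=\{z\in L^2(\Omega):\ z=0\text{ on }\{\bar\mu\ne0\},\ z\ge0\text{ on }\{\bar u=u_a\},\ z\le0\text{ on }\{\bar u=u_b\}\}.
$$
Put $\|z\|_*^2=\alpha\|z\|^2+\|S_{\bar W}z\|^2$ and $D=S_h^2-S_{\bar W}^2$. Let $Le$ be the minimizer of $\frac12\|z\|_*^2+(De,z)$ over $z\in\mathcal C$. The map $L$ is positively homogeneous, and $\|Le-Le'\|\le\alpha^{-1}\|D(e-e')\|$. Its optimality conditions give
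$$
\|Le\|_*^2=-(De,Le),\qquad -(De,z)\le\|Le\|_*\|z\|_*\quad\forall z\in\mathcal C .
\tag{4.1}
$$

**Lemma 4.1.** *For each $n$, $T^n(\bar u+e)=\bar u+L^ne+o(\|e\|)$ as $e\to0$ in $U_{ad}-\bar u$.*

*Proof.* Since $L$ is Lipschitz, it suffices to treat $n=1$. Let $W$ be the space built from $v=\bar u+e$, and put $e^+=Tv-\bar u$. Then $y^+=\hat y+S_W(e^+-e)$ and $p^+=\hat p+S_W^2(e^+-e)$. As $\hat p=\bar p+S_h^2e$, we get
$$
p^+-\bar p=S_W^2e^++(S_h^2-S_W^2)e .
\tag{4.2}
$$
The two variational inequalities give $\alpha\|e^+\|^2+(p^+-\bar p,e^+)\le0$. Hence $e^+$ and $p^+-\bar p$ are $O(\|e\|)$.

Take any sequence $e_j=t_jg_j$ with $\|g_j\|=1$ and $t_j\downarrow0$. Along a subsequence, $g_j\rightharpoonup g$, and $(p_j^+-\bar p)/t_j$ converges to some $\pi$ in the finite-dimensional space $V_h$. By the projection formula and dominated convergence, $e_j^+/t_j$ converges in $L^2(\Omega)$ to the $L^2$ projection $z$ of $-\pi/\alpha$ onto $\mathcal C$.

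The independence of $\bar y,\bar p$ modulo $V_H$ implies $S_{W_j}\to S_{\bar W}$ in norm. So (4.2) gives $\pi=S_{\bar W}^2z+Dg$, which says that $z=Lg$. Since $D$ has finite rank, we also have $Lg_j\to Lg$. Thus $\|e_j^+-Le_j\|/t_j\to0$ along the subsequence, which proves the claim. ∎

Let $I=\{u_a<u<u_b\}$ be the inactive set, and let $I_0=\{\mu=0\}\supset I$. The two sets agree under strict complementarity. For $0<\varepsilon\le1$ we define
$$
\lambda=\frac{H^{4-d}}{\alpha}\max_{K\in\mathcal T_H}|I_0\cap K|,
$$
$$
\lambda_\varepsilon=\frac{H^{4-d}}{\alpha}\max_{K\in\mathcal T_H}\ \inf_F\ \big|\{x\in I\cap K:\operatorname{dist}(x,\partial\Omega\cup F)\ge\varepsilon H\}\big|,
$$
where $F$ runs over all sets of at most $d+3$ points.

**Theorem 4.2.** *Let $\alpha>0$, and let $y,p$ be linearly independent. Then*
$$
\liminf_{h\to0}\rho_h\ge c\,\varepsilon^4\lambda_\varepsilon\qquad\text{for }0<\varepsilon\le1 .
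\tag{4.3}
$$
*If in addition $\operatorname{span}\{\Delta y,\Delta p\}$ satisfies (2.6) with the constant $c_*/2$, then*
$$
\limsup_{h\to0}\rho_h\le C\big(\lambda^{1/2}+\lambda\big).
\tag{4.4}
$$
*The constants depend only on $\Omega$, $\beta$ and the mesh regularity.*

*Proof.* We begin with (4.4). For small $h$, the space $\operatorname{span}\{f+\bar u,\bar y-y_d\}$ satisfies (2.6). Put $E=S_h-S_{\bar W}$, and define $\bar\lambda$ like $\lambda$, with $\{\bar\mu=0\}$ in place of $I_0$. For $z\in\mathcal C$ and $w\in L^2(\Omega)$, Lemma 2.3 gives
$$
|(z,Ew)|\le\sum_K\|Ew\|_{L^\infty(K)}\,|K\cap\{\bar\mu=0\}|^{1/2}\|z\|_{L^2(K)}\le C(\alpha\bar\lambda)^{1/2}\|z\|\|w\| .
$$
Hence $\|Ez\|\le\theta\|z\|_*$ on $\mathcal C$, with $\theta=C\bar\lambda^{1/2}$. Since $D=S_{\bar W}E+ES_{\bar W}+E^2$, the identity in (4.1) yields
$$
\|Lz\|_*\le(2\theta+\theta^2)\|z\|_*\qquad\forall z\in\mathcal C .
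$$
The range of $L$ lies in $\mathcal C$, so Lemma 4.1 gives $\rho_h\le2\theta+\theta^2$. Finally, $\bar\mu\to\mu$ in measure, so $\limsup_{h\to0}\bar\lambda\le\lambda$. This proves (4.4).

We turn to (4.3). Let $\bar I=\{u_a<\bar u<u_b\}$. We claim that
$$
\rho_h\ge\frac{\|S_hg\|^2}{\alpha\|g\|^2}
\tag{4.5}
$$
for every $g\ne0$ that vanishes outside $\bar I$ and is $L^2$-orthogonal to $\bar W$.

Denote the right side by $r$. We have $\pm g\in\mathcal C$ and $S_{\bar W}g=0$. So (4.1), with $e=g$ and $z=-g$, gives $\|Lg\|_*\ge r\|g\|_*$. For $z\in\mathcal C$, the symmetry of $D$ and (4.1) give
$$
\|Lz\|_*^2=-(DLz,z)\le\|L^2z\|_*\|z\|_* .
$$
Thus the ratios of successive norms do not decrease, and $\|L^ng\|_*\ge r^n\|g\|_*$. The projection of $\bar u+tg$ onto $U_{ad}$ equals $\bar u+tg+o(t)$, so Lemma 4.1 proves (4.5).

It remains to construct $g$. Let $K$ attain the maximum in $\lambda_\varepsilon$, and let $M$ be the corresponding infimum, which we may assume positive. Cover $K$ by $n_\varepsilon\le C\varepsilon^{-d}$ cubes of diameter $\varepsilon H/4$. For $j=1,\dots,d+4$ in turn, consider
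$$
\{x\in I\cap K:\operatorname{dist}(x,\partial\Omega\cup\{\xi_1,\dots,\xi_{j-1}\})\ge\varepsilon H\}.
$$
This set has measure at least $M$. So its intersection $A_j$ with one of the cubes has measure at least $M/n_\varepsilon$, and we choose $\xi_j\in A_j$.

The open balls of radius $\varepsilon H/2$ around the $\xi_j$ are disjoint and lie in $\Omega$. Choose smooth functions $\chi_j$ supported in them, with
$$
\chi_j=1\ \text{ on }A_j,\qquad\|\Delta\chi_j\|\le C(\varepsilon H)^{d/2-2}.
$$
Since $\bar u\to u$ in measure, $|I\setminus\bar I|\to0$. For small $h$, the sets $\bar A_j=A_j\cap\bar I$ therefore have measure at least $M/(2n_\varepsilon)$.

The restriction of $\bar W$ to $K$ has dimension at most $d+3$. Hence there is a unit vector $(t_j)\in\mathbb R^{d+4}$ such that
$$
g=\sum_jt_j|\bar A_j|^{-1}\mathbf 1_{\bar A_j}
$$
is orthogonal to $\bar W$. We have $\|g\|^2\le2n_\varepsilon/M$. With $\chi=\sum_jt_j\chi_j$,
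$$
1=(g,\chi)=(Sg,-\Delta\chi)\le C(\varepsilon H)^{d/2-2}\|Sg\| .
$$
Since $\|S_hg\|\ge\|Sg\|-Ch^2\|g\|$, the estimate (4.5) gives
$$
\liminf_{h\to0}\rho_h\ge c\,(\varepsilon H)^{4-d}\,\varepsilon^dM/\alpha=c\,\varepsilon^4\lambda_\varepsilon .\qquad ∎
$$

**Remark 4.3.** Fix $H$, and consider a family of problems as in Theorem 4.2 with $\alpha\to0$. Suppose that $\liminf_{h\to0}\rho_h\le1$ for each of them. By (4.3), the inactive set in each coarse element then has measure at most $C\varepsilon^{-4}H^{d-4}\alpha$, apart from a boundary strip of width $\varepsilon H$ and $d+3$ balls of radius $\varepsilon H$. The balls may depend on $\alpha$.

For the bounds $u_a=-1$, $u_b=1$ we have $I=\{|p|<\alpha\}$, so this is a measure condition on $p$ at the level $t=\alpha$. In this sense a condition like (3.1) is necessary.

## 5. Examples

We illustrate the theorems on $\Omega=(0,1)^2$, with $u_a=-1$ and $u_b=1$. As in [8], we prescribe the solution and compute the data from it. Put $\varphi=\sin(\pi x_1)\sin(\pi x_2)$.

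**Example 5.1** (Crossing switching curves). For an integer $k\ge2$, take
$$
y_0=\varphi,\quad p_0=\sin(k\pi x_1)\sin(k\pi x_2),\quad f=-\Delta y_0+\operatorname{sign}p_0,\quad y_d=y_0+\Delta p_0 .
$$
Then $u_0=-\operatorname{sign}p_0$. The usual measure condition fails, because $|\{|p_0|\le t\}|\asymp t|\log t|$ for small $t$.

Let $Z$ consist of the interior crossings of the zero lines of $p_0$. In coordinates $\xi$ centered at any crossing in $\overline\Omega$, we have $|p_0|\asymp|\xi_1\xi_2|$ and $\delta\le|\xi|$. Such a neighborhood contributes at most $C\int_0^1(t/s)s^\gamma\,ds=Ct/\gamma$ to (3.1). At all other zeros $\nabla p_0\ne0$. So Assumption 3.2 holds for every $0<\gamma<1/2$.

The functions $y-y_d$ are bounded in $L^\infty(\Omega)$ uniformly in $\alpha$. By odd reflection, $p$ is then uniformly bounded in $W^{2,s}(\Omega)$ for each $s<\infty$. Rannacher and Scott [16] proved that, on convex polygons and for $2\le s<\infty$,
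$$
\|p-P_hp\|_{L^s}+h\|\nabla(p-P_hp)\|_{L^s}\le C_sh^2\|p\|_{W^{2,s}} .
$$
For large $s$, the Gagliardo–Nirenberg inequality now gives $\tau_h\le Ch^{2-\gamma-2/s}$.

Given $0<r<2$, choose $\gamma$ small and $s$ large. By Theorem 3.8 there is then one coarse mesh for which the error (3.8) is $O(h_n^r)$, uniformly in $\alpha\ge0$.

**Example 5.2** (Degenerate switching). Let $\Gamma$ be the circle of radius $1/4$ around $x_*=(1/2,1/2)$. For an integer $m\ge2$ and $0<\alpha\le1$, take
$$
y=\varphi,\qquad p=\big(|x-x_*|^2-\tfrac1{16}\big)^m\varphi,\qquad u=\max\{-1,\min\{1,-p/\alpha\}\},
$$
with $f=-\Delta y-u$ and $y_d=y+\Delta p$. Here $f$ depends on $\alpha$, but $y$ and $p$ do not. So all hypotheses of Theorem 4.2 hold for $H\le H_0$, with $H_0$ independent of $\alpha$. In this example the constants may depend on $m$.

Put $w=\min\{H,\alpha^{1/m}\}$. Since $\varphi\ge c\operatorname{dist}(x,\partial\Omega)^2$, the set $I_0=\{|p|\le\alpha\}$ lies within distance $C\alpha^{1/m}$ of $\Gamma\cup\partial\Omega$. Hence $|I_0\cap K|\le CHw$ for every $K$.

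Conversely, $I$ contains an annulus of width $cw$ around $\Gamma$. This annulus meets at most $C/H$ elements, so it has area at least $cHw$ in one of them. Five discs of radius $\varepsilon H$ remove an area of at most $C\varepsilon Hw$ from it. For a fixed small $\varepsilon$ we conclude that
$$
\lambda_\varepsilon\asymp\lambda\asymp\frac{H^3w}{\alpha}=\min\Big\{\Big(\frac H{\alpha^{1/4}}\Big)^4,\ \Big(\frac H{\alpha^{(m-1)/(3m)}}\Big)^3\Big\}.
$$

Let $H_*=\alpha^{\min\{1/4,\,(m-1)/(3m)\}}$ and $H\le H_0$. By Theorem 4.2, for all sufficiently small $h$,
$$
\rho_h\le\tfrac12\quad\text{if }H\le cH_*,\qquad\qquad\rho_h\ge2\quad\text{if }H\ge CH_* .
$$
The resulting thresholds are as follows.

| Order of vanishing $m$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|
| Critical coarse mesh size $H_*$ | $\alpha^{1/6}$ | $\alpha^{2/9}$ | $\alpha^{1/4}$ |
| Corresponding order of $\dim V_H$ | $\alpha^{-1/3}$ | $\alpha^{-4/9}$ | $\alpha^{-1/2}$ |

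From order four on, the threshold is the one that Theorem 4.2 gives when no constraint is active.

## 6. Concluding remarks

We have shown that the coarse mesh needed by the multilevel correction method is determined by the inactive volume in a coarse element, relative to $\alpha$. Under Assumption 3.2 the control constraints take over the role of the regularization, and a fixed coarse mesh works down to $\alpha=0$. When the switching is degenerate, as in Example 5.2, the coarse mesh must be refined, and our two bounds give the exact rate.

We do not claim that the power of $H$ in (3.5) is optimal, and we have not analyzed the iteration used to solve the small control problem. Our results also exclude linearly dependent state and adjoint state, where the enlarged space can depend discontinuously on the control. That case, locally refined coarse meshes, and the semilinear problems of [8] with $\alpha=0$ are left open.
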